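# A SMALL-GAIN THEOREM FOR NETWORKS WITH TIME-VARYING GAINS, AND ITS CONVERSE FOR ADDITIVE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a small-gain theorem for finite networks whose gains are nonlinear, depend on time and need not be bounded in time. The weak semigroup property suffices, and every loop is assumed to pass through a subsystem whose output is to be estimated. Weighted Input-to-Output Stability follows from two conditions on the gains: an a priori bound, and a fixed point condition for a finite-dimensional limit gain. If the initial condition and the input enter the estimates additively and there are no self-loops, these conditions are also necessary for the stability of all systems with the given gains. This identifies the weakest hypothesis on the loop gains that can replace the small-gain condition of Karafyllis and Jiang. For linear gains the criterion reduces to linear inequalities, and an example shows that it cannot be checked loop by loop.

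**Keywords:** Input-to-Output Stability, Small-Gain Theorem, Time-Varying Gains, Converse Theorem.

## 1. Introduction

The nonlinear small-gain theorem of Jiang, Teel and Praly [5] has been extended in two largely separate directions (see the survey [4]). The first concerns gains that depend on time [6,7,9]. Karafyllis and Jiang [7, Theorem 3.1] consider systems with the weak semigroup property and two functionals that satisfy, for $\{i,j\}=\{1,2\}$,

$$V_i(t)\le\sigma_i\big(\beta_i(t_0)L_i(t_0,x_0),t-t_0\big)+\sup_{t_0\le\tau\le t}\gamma_i\big(\delta_i(\tau)V_j(\tau)\big)+\sup_{t_0\le\tau\le t}\gamma_i^u\big(\delta_i^u(\tau)\|u(\tau)\|\big).\tag{1.1}$$

They obtain Weighted Input-to-Output Stability (WIOS) provided that, for some $M>0$ and $\alpha\in K_\infty$,

$$\delta_1(t)\le M,\qquad g_1\big(\delta_1(t)\,g_2(\delta_2(\tau)s)\big)\le s\qquad\text{for all } s\ge0,\ 0\le\tau\le t,\tag{1.2}$$

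where $g_i=\gamma_i+\alpha\circ\gamma_i$. The weight $\delta_2$ may be unbounded.

The second direction concerns networks. Results are available for ordinary differential equations (ODEs) [2], for systems with the weak semigroup property [8], and for infinite-dimensional components and infinite networks [11,12]. In these works the interconnection gains do not depend on time.

Necessity has been studied in other settings. Ito and Jiang [3] treat pairs of systems with time-invariant supply rates. For induced norms, Shamma [13] showed that the gain which governs robust stability of time-varying systems with fading memory is an asymptotic one, and Khammash [10] gave exact conditions for linear time-varying plants with structured perturbations. More recently, Atamas, Dashkovskiy and Slynko [1] obtained sufficient conditions for two coupled linear monotone systems from limits of integral gains. Their conditions use the evolution operators of the subsystems, which is more information than the gains in (1.1) carry.

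We are not aware of an exact condition for nonlinear time-varying gains, even for the loop (1.1). We give one for finite networks in which every loop passes through a *principal* subsystem, that is, one whose output is to be estimated. This restriction is void when all subsystems are principal, as in [2,8,11], and it holds in [7]. Under this restriction:

∗ Theorem 3.1 gives WIOS under two conditions, (SG1) and (SG2), for continuous monotone time-varying gains. It contains [7, Theorem 3.1]. Its estimate of the asymptotic gain does not involve the transients of the subsystems.

∗ Theorem 3.2 is the converse for additive estimates without self-loops: if either condition fails, some system with the given gains is not WIOS. For such estimates the asymptotic gain is also optimal.

∗ Corollary 3.4 shows that (SG1) and (SG2) form the weakest hypothesis on $\gamma_1,\gamma_2,\delta_1,\delta_2$ that can replace (1.2). They may hold even though (1.2) is violated at every instant (Example 3.6).

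∗ Theorem 4.1 makes the criterion explicit for linear gains. Imposing (1.2) on each loop of a network is not enough, however small the loop gains are (Example 4.3).

Several ideas are borrowed. Restarting at sampling times and passing to upper limits is the method of [7]. Condition (SG2) is the monotone bounded invertibility property of [12], imposed here on a limit map. Looking at the gains near $t=+\infty$, and building a destabilizing system over successive time windows, are ideas from robust control [10,13].

Section 2 sets up the framework and defines the two conditions. Section 3 contains the main results and their proofs, and Section 4 treats linear gains. Section 5 concludes. The lemmas are proved in the Appendix.

**Notations**

∗ $K^+$ is the class of positive continuous functions on $\Re^+=[0,\infty)$. $N$ is the class of continuous non-decreasing functions $\Re^+\to\Re^+$ that vanish at $0$. The classes $K_\infty$ and $KL$ are the usual ones. A non-decreasing $g:\Re^+\to\Re^+$ with $g(0^+)=0$ has the majorant $\int_1^2g(\lambda s)\,d\lambda$ in $N$.

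∗ Inequalities, suprema and infima of vectors are componentwise. $\Re^n_+$ is the non-negative orthant, $|\cdot|$ is the maximum norm and $\mathbf 1=(1,\dots,1)$. We put $[v]_{[a,b]}=\sup_{a\le\tau\le b}v(\tau)$ and $\operatorname{sat}(s)=\max\{0,\min\{s,1\}\}$.

∗ A weight $\delta\in K^+$ is given, and $\|u\|_{[a,b]}=\sup_{a\le\tau\le b}\delta(\tau)\|u(\tau)\|$.

## 2. Input-to-Output Stability and Time-Varying Gains

We use the control systems $\Sigma=(\mathcal X,\mathcal Y,M_U,M_D,\phi,\pi,H)$ of [7, Definition 2.1], and recall all the properties that will be needed.

**Definition 2.1:** *A **system** has normed state and output spaces $\mathcal X,\mathcal Y$, a set $M_U$ of locally bounded inputs with values in a subset $U$ of a normed space, and a non-empty set $M_D$ of disturbances. The zero input belongs to $M_U$. The output map $H:\Re^+\times\mathcal X\times U\to\mathcal Y$ is continuous, is bounded on bounded sets and satisfies $H(t,0,0)=0$. Moreover:*

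*(i) (Boundedness implies continuation.) Each $(t_0,x_0,u,d)$ determines a solution $x(t)=\phi(t,t_0,x_0,u,d)$ on a maximal interval $[t_0,t_{\max})$. It starts at $x_0$, depends causally on $(u,d)$, and is unbounded if $t_{\max}<\infty$.*

*(ii) (Weak semigroup property.) There is $h_0>0$ such that each solution has a set $\pi$ of sampling times meeting every interval $[t,t+h_0]\subset[t_0,t_{\max})$, and $x(t)=\phi(t,\xi,x(\xi),u,d)$ whenever $\xi\in\pi$ and $\xi\le t<t_{\max}$.*

*(iii) (Robust equilibrium.) For all $\varepsilon,T>0$ there is $\eta>0$ such that $x(t)$ exists and $\|x(t)\|\le\varepsilon$ whenever $t_0\le t\le T$ and $\|x_0\|+\|u\|_{[t_0,t]}\le\eta$.*

*The system is **robustly forward complete** (RFC) if $t_{\max}=\infty$ always, and $\|x(t)\|$ is bounded, uniformly in $d$, when $t$, $\|x_0\|$ and $\sup\|u\|$ are bounded. It is **WIOS with weight $\delta$** if it is RFC and there are $\tilde\sigma\in KL$, $\beta\in K^+$, $g\in N$ such that all solutions satisfy*

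$$\|H(t,x(t),u(t))\|\le\tilde\sigma\big(\beta(t_0)\|x_0\|,t-t_0\big)+g\big(\|u\|_{[t_0,t]}\big),\qquad t\ge t_0.\tag{2.1}$$

*It is **UWIOS** if one can take $\beta\equiv1$.*

In [7], property (iii) is required only for inputs that are small on all of $\Re^+$. By causality the two versions agree when $M_U$ is closed under truncation; see also Remark 3.3(d).

**Lemma 2.2:** *Let $f(T,R,h)\ge0$ be defined on $\Re^3_+$, non-decreasing in $T$ and $R$, and non-increasing in $h$. Suppose that $f(T,R,0)\to0$ as $R\to0^+$ and $f(T,R,h)\to0$ as $h\to\infty$. Then $f(T,R,h)\le\sigma(\beta(T)R,h)$ for some $\sigma\in KL$ and some non-decreasing $\beta\in K^+$. If $f$ does not depend on $T$, one can take $\beta\equiv1$.*

We turn to the gains. Fix integers $1\le m\le n$. The first $m$ components of $v\in\Re^n$ are called *principal* and form the vector $\bar v\in\Re^m$. The other components are called *auxiliary*.

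**Definition 2.3:** *A **gain map** is a continuous map $\Gamma(t,r,v)$ from $\Re^+\times\Re^+\times\Re^n_+$ to $\Re^n_+$, non-decreasing in $(r,v)$, with $\Gamma(t,0,0)=0$, such that for $j>m$ the component $\Gamma_j$ depends only on $t,r,v_1,\dots,v_{j-1}$. It is **additive** if*

$$\Gamma(t,r,v)=\zeta(r)+G(t,v),\tag{2.2}$$

*where $\zeta_i\in K_\infty$ and $G_i$ does not depend on $v_i$, for $i=1,\dots,n$.*

Up to the numbering of the components, the triangularity requirement says that every loop contains a principal component. The variable $r$ represents the initial condition and the input together.

**Definition 2.4:** *For $\xi,r\ge0$ and $s\in\Re^m_+$, define $\omega(t)=\omega(t;\xi,r,s)$ for $t\ge\xi$ recursively by*

$$\bar\omega(t)=s,\qquad\omega_j(t)=\max_{\xi\le\tau\le t}\Gamma_j(\tau,r,\omega(\tau)),\quad j=m+1,\dots,n.\tag{2.3}$$

*The **tail gains** and the **limit gain** are the maps with values in $[0,\infty]^m$ given by*

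$$\Lambda_\xi(r,s)=\sup_{t\ge\xi}\bar\Gamma\big(t,r,\omega(t;\xi,r,s)\big),\qquad\Lambda(r,s)=\inf_{\xi\ge0,\ \varepsilon>0}\Lambda_\xi(r+\varepsilon,s+\varepsilon\mathbf 1).\tag{2.4}$$

*An **$r$-profile** on $[\xi,T]$ is a bounded function $v:[\xi,T]\to\Re^n_+$ such that*

$$v(t)\le\sup_{\xi\le\tau\le t}\Gamma\big(\tau,r,[v]_{[\xi,\tau]}\big),\qquad\xi\le t\le T.\tag{2.5}$$

The function $\omega$ is continuous and non-decreasing in $t$. Both $\omega$ and $\Lambda_\xi$ are non-decreasing in $(r,s)$ and non-increasing in $\xi$. Inequality (2.5) is preserved if $v$ is replaced by its running supremum, and then extended by $0$ to the left and by a constant to the right. So every profile is dominated by a non-decreasing one that is defined on all of $\Re^+$.

**Definition 2.5:** *Let $B(r)$ be the supremum of $\bar v(t)$ over all $r$-profiles $v$ and all $t$, and let*

$$\Theta(r)=\sup\{s\in\Re^m_+:\ s\le\Lambda(r,s)\}.$$

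*The **small-gain conditions** are:*

**(SG1)** *$B(r)$ is finite for every $r\ge0$.*

**(SG2)** *$\Theta(r)$ is finite for every $r\ge0$, and $\Theta(0)=0$.*

In the additive case the two conditions depend on $G$ only, because any two choices of $\zeta$ dominate each other after a $K_\infty$ change of the variable $r$.

**Lemma 2.6:** *Let $\Gamma$ be a gain map.*

*(a) If $v$ is an $r$-profile on $[\xi,T]$ and $s=[\bar v]_{[\xi,T]}$, then $v(t)\le\omega(t;\xi,r,s)$ on $[\xi,T]$, and $s\le\Lambda_\xi(r,s)$.*

*(b) Let $(r_k,s^k)\to(r,s)$. Suppose that $s^k\le\Lambda(r_k,s^k)$ for all $k$, or that $s^k\le\Lambda_{\xi_k}(r_k,s^k)$ with $\xi_k\to\infty$. Then $s\le\Lambda(r,s)$. In particular, (SG2) implies $\Theta(0^+)=0$.*

*(c) If $\Lambda_0\le F$ for a continuous map $F$, then $B(r)$ and $\Theta(r)$ are at most $\sup\{s:\ s\le F(r,s)\}$.*

For additive gains, (SG1) is a property of a discrete-time recursion, and it follows from two finite-dimensional tests.

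**Lemma 2.7:** *Let $\Gamma$ be additive.*

*(a) (SG1) holds if and only if, for every $r$, the vectors $\bar z^k$ are bounded over all finite sequences $0\le t_1<\dots<t_k$ and $z^0,\dots,z^k\in\Re^n_+$ with*

$$z^0=0,\qquad z^j\le\max\{z^{j-1},\Gamma(t_j,r,z^j)\},\quad j=1,\dots,k.$$

*(b) (SG1) holds if the following two conditions are satisfied.*

**(F)** *Each $t\ge0$ has a neighborhood $J$ in $\Re^+$ such that $\{v\in\Re^n_+:\ v\le\sup_{\tau\in J}\Gamma(\tau,r,v)\}$ is bounded for every $r$.*

**(T)** *There is $\xi\ge0$ such that $\{s\in\Re^m_+:\ s\le\Lambda_\xi(r,s)\}$ is bounded for every $r$.*

## 3. A Small-Gain Theorem and Its Converse

Let $\Sigma$ be a system and $\Gamma$ a gain map. Consider maps $V:\Re^+\times\mathcal X\times U\to\Re^n_+$ and $L:\Re^+\times\mathcal X\to\Re^+$, not necessarily continuous, and write $V(t)=V(t,x(t),u(t))$. The hypotheses are the following.

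**(H1)** There is $\sigma\in KL$ such that, along every solution, $V(t)$ is locally bounded on $[t_0,t_{\max})$ and

$$V(t)\le\sup_{t_0\le\tau\le t}\Gamma\big(\tau,\rho(t),[V]_{[t_0,\tau]}\big),\qquad\rho(t)=\max\big\{\sigma(L(t_0,x_0),t-t_0),\ \|u\|_{[t_0,t]}\big\}.\tag{3.1}$$

**(H2)** There are functions $P_0,P:\Re^2_+\to\Re^+$, non-decreasing in both arguments, with $P_0(t,0^+)=0$, such that $L(t,x)\le P_0(t,\|x\|)$ and, along every solution,

$$\|x(t)\|\le P\big(t,\ \|x_0\|+|[V]_{[t_0,t]}|+\|u\|_{[t_0,t]}\big).\tag{3.2}$$

**(H3)** There is $a\in N$ such that $\|H(t,x,u)\|\le a(|\bar V(t,x,u)|)$.

For uniformity in the initial time we also use:

**(U)** $P_0$ does not depend on $t$, and every solution satisfies $L(t,x(t))\le P\big(t-t_0,\ \|x_0\|+|[\bar V]_{[t_0,t]}|+\|u\|_{[t_0,t]}\big)$.

**Theorem 3.1:** *Suppose that $\Sigma$ satisfies (H1–3) and that $\Gamma$ satisfies (SG1) and (SG2).*

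*(a) $\Sigma$ is WIOS with weight $\delta$. Under (U) it is UWIOS with weight $\delta$.*

*(b) If $\delta(t)\|u(t)\|\le r$ for all $t\ge t_0$, then $\limsup_{t\to\infty}\bar V(t)\le\Theta(r)$.*

*(c) Suppose that $\gamma:\Re^+\to\Re^m_+$ has components in $N$ and $\gamma\ge\max\{B,\Theta\}$. Then there are $\tilde\sigma\in KL$ and $\beta\in K^+$, with $\beta\equiv1$ under (U), such that*

$$\bar V(t)\le\tilde\sigma\big(\beta(t_0)\|x_0\|,t-t_0\big)\mathbf 1+\gamma\big(\|u\|_{[t_0,t]}\big).\tag{3.3}$$

*(d) Suppose that $V$ is bounded on bounded sets and that (3.2) holds without the term containing $V$. Then (a) and (b) remain true if (SG1) is required only for profiles on subintervals of some half-line $[\xi_0,\infty)$.*

**Theorem 3.2:** *Let $\Gamma$ be an additive gain map.*

*(a) If (SG1) or (SG2) fails, there is a finite-dimensional system with the classical semigroup property that satisfies (H1–3) and (U), but is not WIOS with weight $\delta$. If (SG2) fails, it can be taken to be a system of $n+1$ ODEs with $V$ continuous.*

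*(b) If $s\le\Lambda(r,s)$ and $r'>r$, there is a system of ODEs satisfying (H1–3) and (U) that has a solution with $\delta(t)\|u(t)\|\equiv r'$ and $\bar V(t)\ge s$ for all $t$. Hence any continuous function that can replace $\Theta$ in Theorem 3.1(b) for all systems is at least $\Theta$.*

*(c) If $\Theta(0)\ne0$, there is an input-free system of ODEs satisfying (H1–3) that has a solution whose output does not tend to zero. It can be taken linear if $G$ is linear in $v$.*

**Remark 3.3:**

**(a)** If $m=n$ and $\Gamma$ does not depend on time, then $\Lambda=\Gamma$ and $B=\Theta$. For additive $\Gamma$ the two conditions then reduce to the monotone bounded invertibility property of [12].

**(b)** Let $m=n$ and $\Gamma(r,v)=\max\{\zeta(r)\mathbf 1,G(v)\}$, where $\zeta\in K_\infty$ and $G$ is a MAX-preserving map satisfying the cyclic conditions of [8]. Put $Q=\max\{\mathrm{id},G,\dots,G^{n-1}\}$. By [8, Proposition 2.9], $v\le\max\{w,G(v)\}$ implies $v\le Q(w)$. So (3.3) holds with $\gamma(r)=Q(\zeta(r)\mathbf 1)$. The gain in [8, Theorem 3.1] is the maximum of this term and two others that depend on the transients. Those two are therefore not needed.

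**(c)** Estimates of principal components by sums $\sum_j\sup_\tau\gamma_{ij}(\tau,V_j(\tau))$ take the form (3.1) when the quantities $\gamma_{ij}(t,V_j)$ are added as auxiliary components.

**(d)** If a function $\gamma$ as in Theorem 3.1(c) exists, the proof does not use Definition 2.1(iii), so the version of that property in [7] is enough. This is the case under (1.2).

For the loop (1.1) we take $n=2$, $m=1$ and

$$\Gamma_1=\zeta_1(r)+\gamma_1(\delta_1(t)v_2),\qquad\Gamma_2=\zeta_2(r)+\gamma_2(\delta_2(t)v_1),\tag{3.4}$$

where $\zeta_i=\gamma_i^u+\psi$ and $\psi\in K_\infty$ is arbitrary. The tail gains are

$$\Lambda_\xi(r,s)=\zeta_1(r)+\sup_{\xi\le\tau\le t}\gamma_1\Big(\delta_1(t)\big(\zeta_2(r)+\gamma_2(\delta_2(\tau)s)\big)\Big).\tag{3.5}$$

**Corollary 3.4:** *Let $\Sigma$ satisfy the hypotheses of [7, Theorem 3.1] other than (1.2). That is, $V_1,V_2$ are locally bounded along solutions, (1.1) holds, and*

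$$\beta_i(t)L_i(t,x(t))\le\max\Big\{\mu_i(t-t_0),\,c_i(t_0),\,a_i(\|x_0\|),\,p_i([V_j]_{[t_0,t]}),\,\sup_{t_0\le\tau\le t}p_i^u\big(q_i^u(\tau)\|u(\tau)\|\big)\Big\},\tag{3.6}$$

$$\|H\|\le a\big(V_1+\gamma_1(\delta_1(t)V_2)\big),\qquad\|x\|\le b(L_1+L_2),\qquad L_i\le b(\|x\|).\tag{3.7}$$

*Here $\sigma_i\in KL$, the functions $\beta_i,\delta_i,\delta_i^u,\mu_i,c_i,q_i^u$ belong to $K^+$, and $\gamma_i,\gamma_i^u,a,b,a_i,p_i,p_i^u$ belong to $N$.*

*(a) If (3.4) satisfies (SG1) and (SG2), then $\Sigma$ is WIOS with weight $\max\{\delta_1^u,\delta_2^u\}$. If also $\beta_1,\beta_2,c_1,c_2,\delta_2$ are bounded, then $\Sigma$ is UWIOS with weight $\max\{\delta_1^u,\delta_2^u,q_1^u,q_2^u\}$.*

*(b) Condition (1.2) implies (SG1) and (SG2). More precisely, with $\kappa=\mathrm{id}+\alpha^{-1}$, both $B$ and $\Theta$ are at most $\max\{\kappa(\zeta_1),\ \zeta_1+\gamma_1(M\kappa(\zeta_2))\}$.*

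*(c) If $\gamma_i,\delta_i$ are such that (SG1) or (SG2) fails, then some system satisfies the above hypotheses with these $\gamma_i,\delta_i$ and with $\delta_i^u=q_i^u=\delta$, but is not WIOS with weight $\delta$.*

**Proof of Theorem 3.1:** There are four steps. We obtain a priori bounds, prove a uniform version of (b), show that small data produce small outputs, and then assemble the $KL$ estimates. Part (d) is treated at the end. For a solution, put

$$\rho_0=\max\big\{\|x_0\|,\ \sigma(P_0(t_0,\|x_0\|),0)\big\},\qquad R(t)=\max\big\{\rho_0,\|u\|_{[t_0,t]}\big\}.$$

<u>Step 1:</u> By (3.1), $V$ is an $R(t)$-profile on $[t_0,t]$ for every $t<t_{\max}$. Hence

$$[\bar V]_{[t_0,t]}\le B(R(t)).\tag{3.8}$$

Lemma 2.6(a) gives $[V]_{[t_0,t]}\le\omega\big(t;0,R(t),B(R(t))\big)$. By (3.2) there is therefore a finite function $P_1$, non-decreasing in both arguments, such that

$$\|x(t)\|\le P_1(t,R(t)).\tag{3.9}$$

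Inputs are locally bounded, so Definition 2.1(i) gives $t_{\max}=\infty$, and $\Sigma$ is RFC.

<u>Step 2:</u> Fix $R_0,r\ge0$ and $T\ge0$; under (U) we also allow $T=\infty$. Consider all solutions with $t_0\le T$ and $\|x_0\|\le R_0$. The supremum $\rho^*$ of $\rho_0$ over these solutions is finite. Call a time $t\ge t_0$ *admissible* for a solution if $\|u\|_{[t_0,t]}\le r$. Times between $t_0$ and an admissible time are admissible.

Let $W(h)$ be the supremum of $\bar V(t)$ over these solutions and their admissible times $t\ge t_0+h$. By (3.8), $W$ is finite. It is non-increasing, so it has a limit $s$. We show that

$$s=\lim_{h\to\infty}W(h)\le\Theta(r).\tag{3.10}$$

We first establish the following restart property.

> (R) For all $h\ge0$ and $\varepsilon>0$ there is $h'\ge h$ such that, for each of these solutions and each admissible $t\ge t_0+h'$, some $\xi\in[t_0+h,t]$ satisfies $V(t)\le\sup_{\xi\le\tau\le t}\Gamma(\tau,r+\varepsilon,[V]_{[\xi,\tau]})$.

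Let $t\ge t_0+h+h_0$ be admissible, and take a sampling time $\xi\in[t_0+h,t_0+h+h_0]$. Then $L(\xi,x(\xi))\le C$ for a constant $C$ that does not depend on the solution. This follows from (3.9) and (H2) if $T<\infty$, and from (3.8) and (U) if $T=\infty$. Choose $h''$ with $\sigma(C,h'')\le\varepsilon$, and apply (3.1) to the solution issued from $(\xi,x(\xi))$. This gives (R) with $h'=h+h_0+h''$.

Now fix $\xi_1\ge0$ and $\varepsilon>0$, and write $\omega=\omega(\cdot\,;\xi_1,r+\varepsilon,s+\varepsilon\mathbf 1)$. We claim that for $j=m,\dots,n$ there is $h_j\ge\xi_1$ such that

$$V_i(t)\le\omega_i(t)\qquad\text{for all }i\le j\text{ and all admissible }t\ge t_0+h_j.$$

For $j=m$ this follows from the definition of $s$. Suppose it holds for $j-1$, and let $h_j$ be the number $h'$ given by (R) for $h=h_{j-1}$. Since $\omega$ is non-decreasing, $[V_i]_{[\xi,\tau]}\le\omega_i(\tau)$ for $i<j$ and $\tau\in[\xi,t]$. Since $\Gamma_j$ involves only these components,

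$$V_j(t)\le\sup_{\xi\le\tau\le t}\Gamma_j(\tau,r+\varepsilon,\omega(\tau))\le\omega_j(t).$$

This proves the claim. Applying (R) once more, with $h=h_n$, gives $s\le W(h')\le\Lambda_{\xi_1}(r+\varepsilon,s+\varepsilon\mathbf 1)$. As $\xi_1$ and $\varepsilon$ are arbitrary, $s\le\Lambda(r,s)$. This proves (3.10), and hence (b).

<u>Step 3:</u> Let $g_0(r)$ be the supremum of $\|H(t,x(t),u(t))\|$ over all solutions and all times with $R(t)\le r$. It is non-decreasing, and it is finite by (3.8) and (H3). We show that $g_0(0^+)=0$.

Let $\varepsilon>0$. There is an integer $k\ge1$ such that every $(1/k)$-profile on a subinterval of $[k,\infty)$ satisfies $|\bar v|\le\varepsilon$. Otherwise Lemma 2.6(a) would give vectors $s^k\le B(1)$ with $|s^k|>\varepsilon$ and $s^k\le\Lambda_k(1/k,s^k)$. By Lemma 2.6(b), a limit point would contradict $\Theta(0)=0$.

Choose $r_1\in(0,1/k]$ with $|\Theta(r_1)|\le\varepsilon/2$. Step 2, with $T=k$, $R_0=1$ and $r=r_1$, gives $h$ such that $|W(h)|\le\varepsilon$. Consider a solution and a time $t$ with $R(t)\le r\le r_1$. There are three cases.

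∗ If $t_0\ge k$, then $V$ is a $(1/k)$-profile on $[t_0,t]$, so $\|H\|\le a(\varepsilon)$.

∗ If $t_0<k$ and $t\ge t_0+h$, then $\|H\|\le a(|W(h)|)\le a(\varepsilon)$.

∗ Otherwise $t\le k+h$. By Definition 2.1(iii), and by continuity of $H$ at the points of the compact set $[0,k+h]\times\{(0,0)\}$, we have $\|H\|\le\varepsilon$ once $r$ is small enough.

Thus $g_0(0^+)=0$. Since also $\Theta(0^+)=0$, there is $g\in N$ with $g\ge\max\{g_0,a(|\Theta|)\}$. If $\gamma$ is as in (c), we may instead take $g=a(|\gamma|)$ and omit this step.

<u>Step 4:</u> For (a), let $Z(t)=\|H(t,x(t),u(t))\|$ and let $g$ be as in Step 3. For (c), let $Z(t)=V_i(t)$ with $i\le m$, and let $g$ be the $i$-th component of $\gamma$. In both cases $Z(t)\le g(R(t))$. Define

$$f(T,R_0,h)=\sup\Big\{\max\big\{0,\ Z(t)-g(\|u\|_{[t_0,t]})\big\}:\ t_0\le T,\ \|x_0\|\le R_0,\ t\ge t_0+h\Big\},$$

where $u$ and $d$ are arbitrary. Under (U) we take $T=\infty$.

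Only times with $\|u\|_{[t_0,t]}<\rho_0\le\rho^*$ contribute to $f$. Hence $f\le g(\rho^*)$, which tends to $0$ as $R_0\to0$.

Given $\varepsilon>0$, choose $0=r_0\le\dots\le r_k=\rho^*$ with $g(r_l)-g(r_{l-1})\le\varepsilon$. Apply (3.10) to each $r_l$, using also (H3) and the continuity of $a$ in case (a). We obtain $h$ such that $t\ge t_0+h$ and $\|u\|_{[t_0,t]}\in[r_{l-1},r_l]$ imply

$$Z(t)\le g(r_l)+\varepsilon\le g(\|u\|_{[t_0,t]})+2\varepsilon.$$

So $f\to0$ as $h\to\infty$, and Lemma 2.2 yields (a) and (c).

In the situation of (d), estimate (3.9) holds by assumption. It follows that $V(t)$ is bounded in terms of $R(t)$ for $t\le\xi_0+h_0$. For $t>\xi_0+h_0$, take $\xi=t_0$ if $t_0\ge\xi_0$, and otherwise take a sampling time $\xi\in[\xi_0,\xi_0+h_0]$. Then $V$ is an $r$-profile on $[\xi,t]$ with $r$ bounded in terms of $R(t)$. Thus (3.8) holds with another finite non-decreasing function in place of $B$. Steps 2–4 now prove (a) and (b), with $k\ge\xi_0$ in Step 3. ◁

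The converse rests on the next lemma. It shows that any level $s\le\Lambda(r,s)$ can be sustained forever by first-order filters that sample their inputs at suitable times.

**Lemma 3.5:** *Let $\Gamma$ be additive, let $s\le\Lambda(r,s)$ and let $\eta_0>0$. There are times $0=T_0<T_1<\cdots$ tending to infinity, and piecewise continuous functions $k_1,\dots,k_n:\Re^+\to\Re^+$ with $\int_0^\infty k_i=\infty$, that have the following properties.*

*(i) $\Re^+$ is a locally finite union of intervals, on each of which either $k_1,\dots,k_m$ all vanish, or all but one of $k_1,\dots,k_n$ vanish.*

*(ii) Let $w$ be continuous, with $w(t)\ge\zeta(r)+2^{1-\nu}\eta_0\mathbf 1$ on $[T_\nu,T_{\nu+1}]$ for every $\nu$. Then the solution of*

$$\dot y_i=k_i(t)\big(G_i(t,y+w(t))-y_i\big),\qquad y(0)=(s,0),\tag{3.11}$$

*is non-negative and satisfies $\bar y(t)+\bar w(t)\ge s$ for all $t\ge0$.*

By (i) and Definition 2.3, no loop is active at any time. On each interval in (i), the equations (3.11) are therefore solved one after another as scalar linear equations. So solutions exist globally and are unique, although $G$ is only continuous. The same applies to the variants of (3.11) used below, whose inputs are measurable and locally bounded.

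**Proof of Theorem 3.2:** Step 1 proves (c). Step 2 proves (b) and treats the failure of (SG2). Steps 3 and 4 treat the two ways in which (SG1) can fail. Every system constructed satisfies (3.1) with $V(\tau)$ in place of $[V]_{[t_0,\tau]}$.

<u>Step 1:</u> Take $s\ne0$ with $s\le\Lambda(0,s)$, and apply Lemma 3.5 with $r=0$ and $\eta_0=1$. Let $\eta$ be a positive non-increasing $C^1$ function that tends to $0$ and satisfies $\eta\ge2^{1-\nu}$ on $[T_\nu,T_{\nu+1}]$. For $x=(y,z)\in\Re^{n+1}$, consider

$$\dot z=\frac{\dot\eta(t)}{\eta(t)}z,\qquad\dot y_i=k_i(t)\big(G_i(t,V)-y_i\big),\qquad V_i=|y_i|+|z|,\qquad H=\bar y+z\mathbf 1.$$

Variation of constants gives

$$V_i(t)\le\Big(e^{-\int_{t_0}^tk_i}+\frac{\eta(t)}{\eta(t_0)}\Big)|x_0|+\sup_{t_0\le\tau\le t}G_i(\tau,V(\tau)).\tag{3.12}$$

The factor in parentheses is at most $2$. It tends to $0$ as $t-t_0\to\infty$, uniformly for bounded $t_0$. By Lemma 2.2 the first term is at most $\zeta_i(\sigma(\beta(t_0)|x_0|,t-t_0))$ for suitable $\sigma$ and $\beta$. So (H1) holds with $L=\beta(t)|x|$, and (H2) and (H3) are immediate.

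The equilibrium is robust, because on a bounded time interval the solution results from finitely many successive integrations, and $G(t,v)\to0$ as $v\to0$ uniformly there. By Lemma 3.5, the solution with $y(0)=(s,0)$ and $z=\eta$ has $H\ge s$ for all $t$.

If $G(t,v)=A(t)v$, replace $G(t,V)$ by $A(t)(y+z\mathbf 1)$ in the differential equation. This affects neither (3.12) nor the solution just described.

<u>Step 2:</u> Let $q\in(0,1)$, and let pairs with $s^l\le\Lambda(r_l,s^l)$ be given for $l=2,3,\dots$. Denote by $k_i^l$ the functions of Lemma 3.5 for $(r_l,s^l)$ and $\eta_0=1/l$. We combine them by means of a clock $\chi$. For $x=(y,\chi)\in\Re^{n+1}$ and $u\in\Re$, consider

$$\begin{aligned}&\dot\chi=\operatorname{sat}(\chi),\qquad\dot y_i=p\,k_i^l(t)\big(G_i(t,V)-y_i\big)-(1-p)y_i,\\&V_i=|y_i|+q\,\zeta_i(\delta(t)|u|),\qquad H=\bar V,\qquad L=|x|.\end{aligned}\tag{3.13}$$

Here $l$ is an element of $\{2,3,\dots\}$ nearest to $\chi-t$, and $p=\max\{0,1-2|\chi-t-l|\}$.

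The quantity $\chi-t$ never increases. If $p>0$ at some time, then $\chi-t>3/2$ at that time, and hence also at $t_0$. In that case $\dot\chi\equiv1$. So along a solution either $p\equiv0$, or $p$ and $l$ are constant with

$$t_0\le|x_0|,\qquad l\le|x_0|+1.\tag{3.14}$$

In both cases

$$|y_i(t)|\le\exp\Big(-\int_{t_0}^t(p\,k_i^l+1-p)\Big)|x_0|+\sup_{t_0\le\tau\le t}G_i(\tau,V(\tau)).$$

The integral equals $t-t_0$ if $p=0$, and is at least $\min\{t-t_0,\int_{t_0}^tk_i^l\}$ otherwise. By (3.14) it tends to infinity with $t-t_0$, uniformly for bounded $|x_0|$ and all $t_0$. By Lemma 2.2, the first term is at most $(1-q)\zeta_i(\sigma(|x_0|,t-t_0))$ for some $\sigma\in KL$. Adding $q\zeta_i(\delta(t)|u(t)|)$ gives (H1).

We have $|y|\le|V|$ and $|\chi(t)|\le|x_0|+t-t_0$, which gives (H2); (H3) is clear. For (U), note that $|y(t)|\le|x_0|$ if $p=0$. If $p>0$, then $t\le|x_0|+(t-t_0)$, and Lemma 2.6(a) bounds $V(t)$ in terms of $t$, $|x_0|$, $\|u\|_{[t_0,t]}$ and $[\bar V]_{[t_0,t]}$. The equilibrium is robust because $|\dot\chi|\le|\chi|$, and $p\equiv0$ when $|x_0|<1$.

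Now let $r'$ satisfy

$$q\,\zeta(r')\ge\zeta(r_l)+(2/l)\mathbf 1.\tag{3.15}$$

Take $t_0=0$, $\chi(0)=l$, $y(0)=(s^l,0)$ and $u(t)=r'/\delta(t)$. Then $p\equiv1$, and Lemma 3.5 gives $\bar V(t)\ge s^l$ for all $t$.

To prove (b), take $(r_l,s^l)=(r,s)$ for all $l$. Then (3.15) holds when $q$ is close to $1$ and $l$ is large.

Suppose that (SG2) fails. Then we can choose the pairs so that either $r_l$ is constant and $|s^l|\to\infty$, or $r_l=0$ and $s^l=s\ne0$ for all $l$. Let $r_l'$ be the least number satisfying (3.15). The sequence $r_l'$ is bounded in the first case and tends to $0$ in the second. Estimate (2.1) would give $|s^l|\le g(r_l')$ for all $l$, which is impossible in both cases.

<u>Step 3:</u> Suppose that $B(r)$ is not finite, and consider the non-decreasing $r$-profiles defined on $\Re^+$. Assume first that there are $T>0$ and such profiles $v^k$ with $|\bar v^k(T)|\to\infty$. Define curves in $\Re^2$ by

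$$c_k(0)=(1+1/k,\,0),\qquad c_k(t)=(1+1/k,\,|v^k(t)|)\quad\text{for }0<t\le T.$$

For $t>t_0$, let $\phi(t,t_0,x_0)=c_k(t)$ if $t\le T$ and $x_0=c_k(t_0)$, and let $\phi(t,t_0,x_0)=0$ otherwise. Let $V(t,x)=v^k(t)$ if $t\le T$ and $x=c_k(t)$, and let $V(t,x)=0$ otherwise. Put $H=0$ and $L=|x|$. This is an input-free system with the classical semigroup property, and states of norm less than $1$ are sent to $0$.

Take $\sigma(s,h)=\alpha(s)e^{T-h}$, where $\alpha\in K_\infty$ satisfies

$$\zeta(\alpha(s))\ge\zeta(r)+\max_{0\le\tau\le T}G(\tau,s\mathbf 1)\qquad\text{for }s\ge1.$$

For a solution that starts on $c_k$, we have $|x_0|\ge1$, and $v^k(\tau)\le|x_0|\mathbf 1$ for $0\le\tau<t_0$. So $\zeta(\sigma(|x_0|,t-t_0))$ dominates $\zeta(r)$ together with the contribution of $[0,t_0)$ to (2.5), as long as $t\le T$. This proves (H1).

The bound $|x(t)|\le|x_0|+2+|V(t)|$ gives (H2). Together with Lemma 2.6(a) on $[t_0,\min\{t,T\}]$ it gives (U), since $V$ vanishes after $T$. However, $|c_k(0)|\le2$ while $|c_k(T)|\to\infty$. So the system is not RFC, and hence not WIOS.

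<u>Step 4:</u> In the remaining case, let $v$ be the pointwise supremum of all non-decreasing $r$-profiles on $\Re^+$. It is finite by Lemma 2.6(a), it is non-decreasing, and $\bar v$ is unbounded. By monotonicity,

$$v(t)\le\zeta(r)+S(t),\qquad S(t)=\sup_{0\le\tau\le t}G(\tau,v(\tau)).$$

Choose $r'>r$ so that $\zeta_i(r')\ge\zeta_i(r)+\sup S_i$ for each $i$ for which $S_i$ is bounded. For the other $i$, we have $S_i(t)=\sup_{t_0\le\tau\le t}G_i(\tau,v(\tau))$ as soon as $S_i(t)>S_i(t_0)$. Hence there is a non-decreasing function $b(t_0)\ge2t_0$ such that

$$v(t)\le\zeta(r')+\sup_{t_0\le\tau\le t}G(\tau,v(\tau))\qquad\text{for }t\ge b(t_0).\tag{3.16}$$

Consider the scalar system

$$\dot\chi=\operatorname{sat}(\chi)\operatorname{sat}\Big(\frac{\delta(t)|u|}{2r'}\Big),\qquad H=\operatorname{sat}(\chi-t-1)\int_{\max\{0,t-1\}}^t|\bar v(\tau)|\,d\tau.$$

Put $L=|\chi|$. Let $V=v(t)$ if $\chi\ge t+1$, and $V=0$ otherwise. The equilibrium is robust, and (H2), (H3) and (U) are immediate.

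To check (H1), suppose that $V(t)\ne0$. Since $\chi-t$ never increases, $V=v$ on $[t_0,t]$ and $\chi_0\ge t_0+1$. If $t>b(\chi_0)$, then $\|u\|_{[t_0,t]}\ge r'$, because otherwise $\dot\chi\le1/2$ and $t\le2\chi_0$. In this case (3.16) gives (3.1). If $t\le b(\chi_0)$, then $V(t)\le v(b(\chi_0))$. This case is covered by the $\sigma$ that Lemma 2.2 provides for the function equal to $\max_i\zeta_i^{-1}(v_i(b(R)))$ when $R\ge1$ and $h\le b(R)$, and to $0$ otherwise.

The solution with $t_0=0$, $\chi_0=2$ and $\delta(t)|u(t)|\equiv2r'$ has unbounded output, so (2.1) fails. ◁

**Proof of Corollary 3.4:** (a) Apply Theorem 3.1 with

$$V=\big(\max\{V_1,\gamma_1(\delta_1(t)V_2)\},\ V_2\big),\qquad L=\max_i\beta_i(t)L_i,\qquad\sigma=\psi^{-1}\circ\max_i\sigma_i.$$

For any weight $\delta\ge\max_i\delta_i^u$, estimate (1.1) gives (H1) and (3.7) gives (H3). Hypothesis (H2) follows from (3.6) and (3.7), since $1/\beta_i$ and $q_i^u/\delta$ are locally bounded. In the uniform case, (1.1) bounds $[V_2]_{[t_0,t]}$ by a function of $\|x_0\|$, $[V_1]_{[t_0,t]}$ and $\|u\|_{[t_0,t]}$ alone. Then (3.6) and (3.7) give (U).

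(b) Put $\varphi=\mathrm{id}+\alpha$. As in [7], we use the inequality $y+z\le\max\{\kappa(y),\varphi(z)\}$. By (3.5) and (1.2),

$$\Lambda_0(r,s)\le F(r,s):=\zeta_1(r)+\max\big\{\gamma_1(M\kappa(\zeta_2(r))),\ \varphi^{-1}(s)\big\}.$$

The inequality $s\le\zeta_1(r)+\varphi^{-1}(s)$ is equivalent to $s\le\kappa(\zeta_1(r))$. Now apply Lemma 2.6(c).

(c) Take a system from Steps 2–4 of the preceding proof, with $L_i=|x|$, $\beta_i\equiv1$, $\sigma_i=\zeta_i\circ\sigma$ and with $\zeta_i$ as the input gains. Then (1.1) and (3.7) hold. By (3.2) and (1.1), for either value of $j$, the norm $|x(t)|$ is bounded by a non-decreasing function of

$$\max\big\{t_0,\ t-t_0,\ |x_0|,\ [V_j]_{[t_0,t]},\ \|u\|_{[t_0,t]}\big\}.$$

A non-decreasing function is dominated by the maximum of a constant and a $K_\infty$ function. This gives (3.6). ◁

**Example 3.6:** Let $h>0$, $\tau_i=t_0+ih$ and $\delta\equiv1$. Consider the sampled-data system

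$$\dot x_1=-x_1^3+\delta_1(t)x_2+u,\qquad\dot x_2(t)=-x_2(t)+\delta_2(\tau_i)x_1(\tau_i),\quad t\in[\tau_i,\tau_{i+1}),\qquad H=x_1.$$

It has the weak semigroup property, with the $\tau_i$ as sampling times. Assume that $\delta_1,\delta_2\in K^+$ and that $\delta_1(t)\max_{[0,t]}\delta_2\to0$, at any rate. Comparison gives

$$|x_1(t)|\le\frac{|x_1(t_0)|}{\sqrt{1+2x_1(t_0)^2(t-t_0)}}+\sup_{t_0\le\tau\le t}\big(\delta_1(\tau)|x_2(\tau)|\big)^{1/3}+\|u\|_{[t_0,t]}^{1/3},$$

$$|x_2(t)|\le e^{-(t-t_0)}|x_2(t_0)|+\sup_{t_0\le\tau\le t}\delta_2(\tau)|x_1(\tau)|.$$

With these gains, (1.2) fails at every $t=\tau$, since $(\delta_1(t)\delta_2(t)s)^{1/3}>s$ for small $s>0$.

On the other hand, (H1–3) hold with $m=1$, $V_i=|x_i|$, $\Gamma_1=2r^{1/3}+(\delta_1(t)v_2)^{1/3}$ and $\Gamma_2=r+\delta_2(t)v_1$. By (3.5),

$$\Lambda_\xi(r,s)\le2r^{1/3}+\big(\varepsilon_\xi(r+s)\big)^{1/3},$$

where $\varepsilon_\xi$ is finite and tends to $0$ as $\xi\to\infty$. So (SG1) holds by Lemma 2.6(c), and $\Theta(r)=2r^{1/3}$. The system is therefore WIOS with weight $1$ for every sampling period. ◁

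## 4. Application to Networks with Linear Time-Varying Gains

In this section

$$\Gamma(t,r,v)=r\mathbf 1+A(t)v,\tag{4.1}$$

where $A(t)$ is a continuous non-negative matrix with zero diagonal, and $a_{jk}\equiv0$ for $k\ge j>m$. No bound on $A(t)$ is assumed. Consider the following conditions.

**(L1)** For every $t\ge0$, the spectral radius of $A(t)$ is less than $1$.

**(L2)** There are $T\ge0$, $\lambda\in(0,1)$ and a non-decreasing function $p:[T,\infty)\to(0,\infty)^n$, with $\bar p$ constant, such that $A(t)p(t)\le\lambda p(t)$ for all $t\ge T$.

**Theorem 4.1:** *Let $\Gamma$ be given by (4.1).*

*(a) All systems satisfying (H1–3) are WIOS with weight $\delta$ if and only if (L1) and (L2) hold.*

*(b) For the systems that also satisfy the additional assumptions of Theorem 3.1(d), condition (L2) alone is necessary and sufficient. If (L2) fails, this class contains an input-free linear system of ODEs with a solution whose output does not tend to zero.*

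**Proof:** The maps $\Lambda_\xi$ and $\Lambda$ are positively homogeneous in $(r,s)$.

Assume (L2). Choose $\lambda'\in(\lambda,1)$ and $r_0>0$ with $r_0\mathbf 1\le(\lambda'-\lambda)p(T)$. Then $\Gamma(t,r_0,p(t))\le\lambda'p(t)$ for $t\ge T$. Induction in (2.3) gives $\omega(t;T,r_0,\bar p)\le p(t)$, and so $\Lambda_T(r_0,\bar p)\le\lambda'\bar p$. By homogeneity,

$$\Lambda_T(r,s)\le\lambda'\max\Big\{r/r_0,\ \max_{i\le m}s_i/p_i\Big\}\bar p.$$

The right-hand side is continuous, so it also bounds $\Lambda$. Thus either of the inequalities $s\le\Lambda_T(r,s)$ and $s\le\Lambda(r,s)$ implies $s\le(r/r_0)\bar p$. This gives (SG2) and (T). With Lemma 2.6(a) and Theorem 3.1(d), it also proves sufficiency in (b).

Assume (L1) as well. For $t_*\ge0$, the vector $w=(I-A(t_*))^{-1}\mathbf 1\ge\mathbf 1$ satisfies $A(t_*)w=w-\mathbf 1$. So $A(t)w\le\lambda''w$ for some $\lambda''<1$ and all $t$ in a neighborhood $J$ of $t_*$. Every $v$ in the set in (F) then satisfies $v\le rw/(1-\lambda'')$. Lemma 2.7(b) gives (SG1), which proves sufficiency in (a).

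Suppose that (L1) fails at $t_*$. By the Perron–Frobenius theorem there is $w\ge0$, $w\ne0$, with $A(t_*)w\ge w$. Triangularity forces $\bar w\ne0$. All positive multiples of $w$ are constant $0$-profiles on $[t_*,t_*+1]$. So (SG1) fails, and Theorem 3.2(a) applies.

By Theorem 3.2(c), it remains to show that $\Theta(0)=0$ implies (L2).

First, $\Lambda(1,\cdot)$ is finite. If its $i$-th component were infinite at some point, homogeneity would make the $i$-th component of $\Lambda_\xi(\varepsilon,\varepsilon\mathbf 1)$ infinite for all $\xi$ and $\varepsilon$. The unit vector $e_i$ would then satisfy $e_i\le\Lambda(0,e_i)$.

Next, $s=\Theta(1)$ is finite. Otherwise there would be $s^k\le\Lambda(1,s^k)$ with $|s^k|\to\infty$. Dividing by $|s^k|$ and using Lemma 2.6(b) would give $\Theta(0)\ne0$.

By monotonicity, $s\le s':=\Lambda(1,s)$ and $s'\le\Lambda(1,s')$. Hence $s'=s\ge\mathbf 1$. For large $T$ we therefore have

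$$\Lambda_T(\tfrac12,s)\le\Lambda_T(1,s)-\tfrac12\mathbf 1\le s-\tfrac14\mathbf 1\le\lambda_1s$$

for some $\lambda_1\in(0,1)$. Choose $\mu>1$ with $\mu^{n-m}\lambda_1<1$. Put $\bar p=s$ and $p_j(t)=\mu^{j-m}\omega_j(t;T,\tfrac12,s)$ for $j>m$. Then $(Ap)_j\le p_j/\mu$ for $j>m$ by triangularity, and $(Ap)_i\le\mu^{n-m}\lambda_1p_i$ for $i\le m$. This is (L2). ◁

**Remark 4.2:** For the loop (1.1) with $\gamma_1(s)=\gamma_2(s)=s$, conditions (L1) and (L2) read

$$\delta_1(t)\delta_2(t)<1\quad\text{for all }t\ge0,\qquad\limsup_{\tau\to\infty}\Big(\delta_2(\tau)\sup_{t\ge\tau}\delta_1(t)\Big)<1.$$

Indeed, (L2) gives $\delta_1(t)\delta_2(\tau)\le\lambda^2$ for $T\le\tau\le t$. Conversely, this bound gives (L2) with $p_1=1$ and $p_2(t)=\lambda^{-1}\max_{[T,t]}\delta_2$.

**Example 4.3:** Let $n=3$, $m=2$, $c\in(0,1)$ and $\vartheta>0$. Put $b_1(t)=e^{\vartheta t}$, $b_2(t)=e^{\vartheta(t+\sin t)}$ and

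$$A(t)=\begin{pmatrix}0&0&c/b_1(t)\\0&0&c/b_2(t)\\b_1(t)&b_2(t)&0\end{pmatrix}.$$

The network has two simple loops, which share the third node. Since $b_1$ and $b_2$ are non-decreasing, each loop satisfies (1.2), with loop gain $c$. The spectral radius of $A(t)$ equals $\sqrt{2c}$ for every $t$. Neither quantity depends on $\vartheta$.

In (L2) the best choice is $p_3=(b_1p_1+b_2p_2)/\lambda$. Both $b_2/b_1$ and $b_1/b_2$ attain their maximum $e^\vartheta$ at arbitrarily large times. So the remaining inequalities are

$$c(p_1+e^\vartheta p_2)\le\lambda^2p_1,\qquad c(e^\vartheta p_1+p_2)\le\lambda^2p_2.$$

They have a positive solution with $\lambda<1$ exactly when

$$c\,(1+e^\vartheta)<1.\tag{4.2}$$

This inequality implies (L1). Hence all systems with these gains are WIOS if and only if (4.2) holds. In particular, however small $c$ is, a large $\vartheta$ admits a linear network whose output does not converge to zero. A signal can pass from node 1 to node 2 while $b_1/b_2$ is large, wait there, and return when $b_2/b_1$ is large. ◁

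## 5. Conclusions

For finite networks in which every loop meets a principal subsystem, two conditions on the time-varying gains guarantee weighted input-to-output stability under the weak semigroup property. For additive estimates without self-loops they are also necessary, and the limit gain determines the best asymptotic gain. This settles which loop gains are admissible in the theorem of [7].

Necessity refers to the class of all systems with the given gains, and an individual system may be stable when the conditions fail. The counterexamples for (SG2) are networks of first-order filters. Those for (SG1) use discontinuous functionals, as the framework of [7] permits. We do not claim a converse for estimates in maximum form.

## References

Statements in [7] and [8] are numbered as in the arXiv versions.

[1] I. Atamas, S. Dashkovskiy and V. Slynko, "Integral gains for non-autonomous Wazewski systems", arXiv:2503.09471, 2025.

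[2] S. Dashkovskiy, B. S. Rüffer and F. R. Wirth, "An ISS small gain theorem for general networks", *Math. Control Signals Systems*, 19, 2007, 93–122.

[3] H. Ito and Z.-P. Jiang, "Necessary and sufficient small gain conditions for integral input-to-state stable systems: a Lyapunov perspective", *IEEE Trans. Automat. Control*, 54, 2009, 2389–2404.

[4] Z.-P. Jiang and T. Liu, "Three decades of the nonlinear ISS small-gain theorem: theory, methodologies and applications", arXiv:2612.33852, 2026.

[5] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-gain theorem for ISS systems and applications", *Math. Control Signals Systems*, 7, 1994, 95–120.

[6] I. Karafyllis, "The non-uniform in time small-gain theorem for a wide class of control systems with outputs", *European J. Control*, 10, 2004, 307–323.

[7] I. Karafyllis and Z.-P. Jiang, "A small-gain theorem for a wide class of feedback systems with control applications", *SIAM J. Control Optim.*, 46, 2007, 1483–1517; arXiv:math/0612210.

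[8] I. Karafyllis and Z.-P. Jiang, "A vector small-gain theorem for general nonlinear control systems", *IMA J. Math. Control Inform.*, 28, 2011, 309–344; arXiv:0904.0755.

[9] I. Karafyllis and J. Tsinias, "Nonuniform in time input-to-state stability and the small-gain theorem", *IEEE Trans. Automat. Control*, 49, 2004, 196–216.

[10] M. Khammash, "Necessary and sufficient conditions for the robustness of time-varying systems with applications to sampled-data systems", *IEEE Trans. Automat. Control*, 38, 1993, 49–57.

[11] A. Mironchenko, "Small gain theorems for general networks of heterogeneous infinite-dimensional systems", *SIAM J. Control Optim.*, 59, 2021, 1393–1419.

[12] A. Mironchenko, C. Kawan and J. Glück, "Nonlinear small-gain theorems for input-to-state stability of infinite interconnections", *Math. Control Signals Systems*, 33, 2021, 573–615.

[13] J. S. Shamma, "The necessity of the small-gain theorem for time-varying and nonlinear systems", *IEEE Trans. Automat. Control*, 36, 1991, 1138–1147.

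## Appendix

**Proof of Lemma 2.2:** This is a version of [7, Lemmas 2.16 and 2.17]; we include a short argument. For each integer $k\ge1$, choose $R_k>0$ with $f(k,R_k,0)\le1/k$. Take a continuous non-decreasing $\beta\ge1$ with $\beta\ge k/R_k$ on $[k-1,k]$, and put $g(s,h)=\sup_Tf(T,s/\beta(T),h)$. For every positive integer $k\ge s$,

$$g(s,h)\le\max\{f(k,s,h),\,1/k\}.$$

So $g$ is finite, and it tends to $0$ as $s\to0^+$ and as $h\to\infty$. If $f$ does not depend on $T$, take $\beta\equiv1$ and $g=f$ instead. In both cases

$$\sigma(s,h)=se^{-h}+\int_1^2\!\!\int_0^1g\big(\lambda s,\max\{0,h-\mu\}\big)\,d\mu\,d\lambda$$

is of class $KL$ and dominates $g$. ◁

**Proof of Lemma 2.6:** (a) We have $v_i\le\omega_i$ for $i\le m$. Let $j>m$, and suppose that $v_i\le\omega_i$ for all $i<j$. Then $[v_i]_{[\xi,\tau]}\le\omega_i(\tau)$ for these $i$, so (2.5) gives $v_j\le\omega_j$. Once $v\le\omega$ is known, the principal components of (2.5) give $s\le\Lambda_\xi(r,s)$.

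(b) Fix $\xi$ and $\varepsilon$. In either case, monotonicity gives $s^k\le\Lambda_\xi(r+\varepsilon,s+\varepsilon\mathbf 1)$ for large $k$. Let $k\to\infty$ and take the infimum over $\xi$ and $\varepsilon$. Under (SG2), vectors $s^k\le\Lambda(r_k,s^k)$ with $r_k\to0$ are bounded, and their only possible limit point is $0$. Hence $\Theta(0^+)=0$.

(c) The bound on $B$ follows from (a), since $\Lambda_\xi\le\Lambda_0$. Continuity of $F$ gives $\Lambda\le F$, and hence the bound on $\Theta$. ◁

**Proof of Lemma 2.7:** (a) For a sequence as in the statement, induction gives $z^j\le\max_{1\le l\le j}\Gamma(t_l,r,z^l)$. So $v(t)=\max\{z^j:\ t_j\le t\}$ is an $r$-profile on $[t_1,t_k]$, and $\bar z^k\le B(r)$.

Conversely, let $v$ be a non-decreasing $r$-profile on $[0,T]$. By uniform continuity there is a partition $0=t_1<\dots<t_k=T$ such that

$$\Gamma(\tau,r,z)\le\Gamma(t_j,r+1,z)\qquad\text{for }\tau\in[t_{j-1},t_j],\ 0\le z\le v(T).$$

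The vectors $z^j=\sup_{\tau\le t_j}\Gamma(\tau,r,v(\tau))$ satisfy $z^j\ge v(t_j)$. They therefore satisfy the recursion with $r+1$ in place of $r$, and $\bar v(T)\le\bar z^k$.

(b) Let $v$ be a non-decreasing $r$-profile on $\Re^+$, and suppose that $v(a)\le C\mathbf 1$. Then its restriction to any interval $[a,T]$ is an $r'$-profile, provided that

$$\zeta(r')\ge\zeta(r)+\max_{0\le\tau\le a}G(\tau,C\mathbf 1).$$

Divide $[0,\xi]$ into finitely many intervals $[a_l,a_{l+1}]$, each contained in a neighborhood $J$ as in (F). If $v$ is an $r'$-profile on $[a_l,a_{l+1}]$, then $v(a_{l+1})\le\sup_{\tau\in J}\Gamma(\tau,r',v(a_{l+1}))$. So (F) bounds $v(a_{l+1})$ in terms of $r'$.

By induction, $v(\xi)$ is bounded in terms of $r$ alone. Thus $v$ is an $r'$-profile on every interval $[\xi,T]$, with $r'$ depending only on $r$. Lemma 2.6(a) and (T) now bound $\bar v$. ◁

**Proof of Lemma 3.5:** Put $c=s-\bar\zeta(r)$ and $v=y+w$. Whatever the functions $k_i\ge0$ are, $y$ stays non-negative because $G\ge0$.

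We construct the stages $[T_\nu,T_{\nu+1}]$ one after another. Write $\eta=2^{-\nu}\eta_0$, so that $w\ge\zeta(r)+2\eta\mathbf 1$ on the stage. Assume that

$$\bar y\ge c-\eta\mathbf 1\tag{A1}$$

at time $T_\nu$; this is true for $\nu=0$. We arrange that (A1) holds throughout the stage, and that $\bar y(T_{\nu+1})\ge c-(\eta/2)\mathbf 1$. Since (A1) implies $\bar v\ge s+\eta\mathbf 1$, this proves (ii).

A stage consists of $m$ rounds, followed by a pause of length $1$ on which all $k_j$ vanish. Round $i$ brings $y_i$ to at least $c_i-\eta/2$ and leaves the other principal components unchanged. Let $\xi$ be its starting time. Choose $\varepsilon\in(0,\eta)$ with $\zeta(r+\varepsilon)\le\zeta(r)+(\eta/8)\mathbf 1$, and write $\omega=\omega(\cdot\,;\xi,r+\varepsilon,s+\varepsilon\mathbf 1)$. Since $\Lambda_\xi(r+\varepsilon,s+\varepsilon\mathbf 1)\ge s$ and $\omega$ is continuous, there is $t^*>\xi$ with

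$$G_i(t^*,\omega(t^*))>c_i-\eta/4.\tag{A2}$$

*Loading the auxiliary components.* For $j>m$, put $g_j(t)=G_j(t,\omega(t))$ and $\Omega_j(t)=\max_{[\xi,t]}g_j$, so that $\omega_j=\zeta_j(r+\varepsilon)+\Omega_j$. On $[\xi,t^*)$ let $k_1=\dots=k_m=0$ and

$$k_j(t)=K\max\{0,\ g_j(t)-\Omega_j(t)+\eta/2\},\qquad j>m,$$

where $K$ is a large constant. Choose $h\in(0,t^*-\xi]$ so that each $g_j$ varies by at most $\eta/4$ on subintervals of $[\xi,t^*]$ of length $h$. Put $a_j=\xi+jh/n$. We claim that, for $K$ large,

$$v_j(t)\ge\omega_j(t)\qquad\text{on }[a_j,t^*],\quad j=1,\dots,n.\tag{A3}$$

For $j\le m$ this follows from (A1). Let $j>m$, and assume (A3) for smaller indices. By triangularity, $G_j(\cdot,v(\cdot))\ge g_j$ on $[a_{j-1},t^*]$.

Fix $t\in[a_j,t^*]$ and choose $\tau\in[\xi,t]$ with $g_j(\tau)=\Omega_j(t)$. Let $J$ be the interval of length $h/n$ with right endpoint $\max\{\tau,a_j\}$. It lies in $[a_{j-1},t]$ and within distance $h$ of $\tau$. So $g_j\ge\Omega_j(t)-\eta/4$ on $J$, and hence $k_j\ge K\eta/4$ on $J$.

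On $[\min J,t]$ we have $\Omega_j\ge\Omega_j(t)-\eta/4$. Therefore $g_j\ge\Omega_j(t)-3\eta/4$ at every point of that interval where $k_j>0$. Variation of constants from the time $\min J$ gives

$$y_j(t)\ge\big(1-e^{-K\eta h/(4n)}\big)\max\{0,\ \Omega_j(t)-3\eta/4\}\ge\Omega_j(t)-\eta,$$

provided that $e^{-K\eta h/(4n)}\Omega_j(t^*)\le\eta/4$. Since $w_j\ge\zeta_j(r+\varepsilon)+\eta$, this proves (A3).

*Updating the $i$-th component.* By (A2) there is $h'>0$ such that $G_i(t,\omega(t^*))>c_i-\eta/4$ on $[t^*,t^*+h']$. On this interval let $k_i=K'$ and let all other $k_j$ vanish. For $j\ne i$ the component $y_j$ is constant, so the lower bounds just obtained give $v_j\ge\omega_j(t^*)$. As $G_i$ does not depend on $v_i$, we get $G_i(t,v(t))>c_i-\eta/4$. Hence (A1) is preserved, and for $K'$ large

$$y_i(t^*+h')\ge\big(1-e^{-K'h'}\big)\max\{0,\ c_i-\eta/4\}\ge c_i-\eta/2.$$

This ends the round. None of the choices depends on $w$, and (i) holds by construction. Increasing $K$ and $K'$ if necessary, we make the integral of every $k_j$ over the stage at least $1$. The pauses ensure that $T_\nu\to\infty$. ◁
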